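\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\let\proof\relax \let\endproof\relax
\usepackage{cite,amsmath,amssymb,amsthm}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Rat}{\mathbb{Q}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Lop}{\mathcal{L}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\Ncal}{\mathcal{N}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\re}{\operatorname{Re}}
\newcommand{\im}{\operatorname{Im}}

\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}

\title{\LARGE\bf Limits of Distributed Sum-of-Squares Programming: Undecidable Positivity and Uncomputable Stability Radii of High-Order Parabolic PDEs}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Distributed sum-of-squares (SOS) programming was recently proposed for certifying that a 1D polynomial Partial Differential Equation (PDE) is exponentially stable on a ball in $L_2$. We show that, in general, neither this method nor any other sound algorithm can approach the largest such ball. Every positive number that is the infimum of a computable sequence of rationals is the $L_2$ stability radius of a scalar, semilinear, parabolic PDE with constant rational coefficients, for which the energy is a strict Lyapunov functional on every smaller ball. There is therefore a single PDE whose radius each sound test misses by a positive amount. We also show that it is undecidable whether the radius is zero or infinite, even for cubic nonlinearities when the coefficients may be polynomials in space. All of these PDEs have fixed but very large order. The results rest on a family of quartic integral inequalities in one function of one variable. The same family shows that nonnegativity of quartic distributed polynomials is undecidable and cannot always be certified with SOS multipliers.
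\end{abstract}

\section{Introduction}
This paper concerns the reach of computational methods for the local stability analysis of polynomial Partial Differential Equations (PDEs). The quantity of interest is the \emph{stability radius}, the supremum of the radii of $L_2$-balls on which solutions decay exponentially. As an illustration, take the Fisher equation with Dirichlet Boundary Conditions (BCs),
\begin{equation}\label{eq:fisher}
u_t=u_{ss}+5u+u^2,\qquad u(t,0)=u(t,1)=0 .
\end{equation}
Richardson, Jagt, Peet and Papachristodoulou \cite{source} report that the energy $\|u\|_{L_2}^2$ is a Lyapunov Functional (LF) up to radius $4.048$, and that simulations become unstable beyond $4.05$. Their method accepts any 1D polynomial PDE with full-rank linear BCs. It writes the LF and its derivative as \emph{distributed polynomials} in the highest derivative of the state, and certifies their signs by a sum-of-squares (SOS) program.

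Two questions decide how far this approach can go. Can every nonnegative distributed polynomial be certified, possibly with multipliers? Do the certified radii converge to the true radius as the degrees grow, if necessary after enlarging the class of certificates?

In finite dimensions the picture is favourable. Nonnegativity of polynomials is decidable \cite{tarski} and is always certified by an SOS multiplier \cite{artin}. Local exponential stability of a polynomial ODE is decided by its Jacobian, and exponential stability on a bounded region yields polynomial and SOS Lyapunov functions \cite{peet09,peet12}. The basin of a hyperbolic sink of a computable ODE can fail to be computable, but it can still be approximated from inside \cite{zhong}, which is the direction that certification needs.

For PDEs, sufficient conditions for the relevant inequalities have been obtained from modal truncation \cite{goulart}, from integration by parts \cite{jungel,valmorbida}, and from occupation measures \cite{fantuzzi}. On the negative side, solvability of systems of algebraic differential equations is undecidable \cite{adler,denef}. So are inequalities between graph densities \cite{hatami} and between symmetric functions \cite{debus}. More recently, Lyapunov and asymptotic stability of polynomial ODEs were shown to be undecidable \cite{korda,shevchenko}, as was reachability for reaction--diffusion systems \cite{turing}. These stability results rely on a degenerate linearization or concern global behaviour, so they do not obstruct the certification of an exponentially stable ball.

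\textbf{Contribution}: We answer both questions in the negative. Call a real number \emph{upper semicomputable} if it is the infimum of a computable sequence of rationals. We show that every such positive number is the sharp constant of a quartic integral inequality in one scalar function, with constant rational coefficients (Thm.~\ref{thm:line}). It follows that nonnegativity of quartic distributed polynomials is undecidable (Thm.~\ref{thm:dp}, Cor.~\ref{cor:h17}). Our main result is that every such number is also the exact stability radius of a scalar, semilinear, parabolic PDE with constant rational coefficients (Thm.~\ref{thm:radius}). The PDE is locally well-posed, its linearization is stable, and the energy is an LF up to the true radius. Yet, when the number is not computable, no sound algorithm certifies radii converging to it (Cor.~\ref{cor:tests}). Local $L_2$ stability itself is also undecidable, even for cubic PDEs with polynomial coefficients (Thm.~\ref{thm:local}). The orders of our PDEs are absolute constants, but they are very large, and we make no claim about low-order equations such as \eqref{eq:fisher}.

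Several ingredients are borrowed. Encoding integers by differential equations and by zeros of the sine goes back to \cite{adler,denef,richardson68}. Penalizing the distance to an integer configuration, and ruling out certificates by undecidability, follow \cite{hatami,debus}. Monomial lifts and very small negative terms are familiar devices for lowering degree \cite{shevchenko,schaefer}. Our use of gradient flows follows the potential well method \cite{payne}. The new steps are a penalty that preserves the sharp constant exactly, its reduction to one scalar function without raising the degree, and the conversion of that constant into a stability radius.

\section{Notation}\label{sec:not}
Let $\Omega:=[0,1]$ and $\N:=\{0,1,\dots\}$, and let $\|\cdot\|$ be the norm of $L_2[\Omega]$. Primes denote spatial derivatives, and $\D^kw:=(w,w',\dots,w^{(k)})$. A \emph{form} of degree $q$ and order at most $k$ is a homogeneous polynomial $P$ of degree $q$ in $k+1$ variables, and we write $P[w]:=P(\D^kw)$. Coefficients of forms are rational, apart from a real parameter $\kappa$ where one appears. The \emph{weight} of a monomial is its total number of derivatives. A form is \emph{even} if its degree and all its weights are even. In that case $P[w]$ is an even function whenever $w$ is odd.

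Let $X^j$ be the space of odd, $2$-periodic functions that are locally in the Sobolev space $H^j$. We identify them with their restrictions to $\Omega$, so that
\begin{equation}\label{eq:bc}
X^{2m}=\{u\in H^{2m}[\Omega]:\ u^{(2j)}(0)=u^{(2j)}(1)=0,\ 0\le j<m\}.
\end{equation}
These BCs are full-rank in the sense of \cite{source}, since $\partial_s^{2m}$ is inverted by the $m$th power of the Dirichlet Green's operator. For $u\in X^m$, sine series and H\"older's inequality give
\begin{equation}\label{eq:interp}
\pi^m\|u\|\le\|u^{(m)}\|,\qquad \|u'\|^m\le\|u\|^{m-1}\|u^{(m)}\| .
\end{equation}

A set is \emph{recursively enumerable} (r.e.) if an algorithm lists its elements. Thus $\alpha$ is upper semicomputable if and only if $\{\kappa\in\Rat:\kappa>\alpha\}$ is r.e. It is \emph{computable} if $-\alpha$ is upper semicomputable as well. We use three facts.
\begin{itemize}
\item[(F1)] If $\alpha$ is upper semicomputable and not computable, then every r.e.\ set of rationals in $(-\infty,\alpha]$ has supremum less than $\alpha$. This is immediate from the definitions. Section~\ref{sec:ex} gives such an $\alpha$.
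\item[(F2)] There are $p\ge2$ and $d\ge1$ with the following property. For every r.e.\ set $Z\subset\N^2$ there is $f\in\mathbb{Z}[x_1,\dots,x_p]$ of degree at most $d$ such that $(n_1,n_2)\in Z$ if and only if $f(n_1,\dots,n_p)=0$ for some $n_3,\dots,n_p\in\N$. This is the Davis--Putnam--Robinson--Matiyasevich theorem \cite{matiyasevich}, applied to a universal r.e.\ set.
\item[(F3)] Solvability over $\Real$ of a finite system of polynomial equations and inequalities with rational coefficients is decidable \cite{tarski}.
\end{itemize}

\section{A Map From Integer Equations to Integral Inequalities}\label{sec:line}
In this section we fix an upper semicomputable $a>0$ and construct a quartic inequality on the real line with sharp constant $a$. The set
\[
Z:=\{(n_1,n_2)\in\N^2:\ n_2\ge1,\ n_1>1+\sqrt a\,n_2\}
\]
is r.e., and the infimum of $n_1^2/n_2^2$ over $Z$ is $a$. Let $f$ represent $Z$ as in (F2), and define the polynomial $\hat f(\nu_0,\dots,\nu_p):=\nu_0^df(\nu_1/\nu_0,\dots,\nu_p/\nu_0)$.

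\subsection{Oscillators With Integer Frequency Ratios}
Consider the following system for real functions $\nu_i,\xi_i$ and complex functions $\zeta_i$ of $\tau\in\Real$:
\begin{equation}\label{eq:sys}
\begin{aligned}
&\nu_i'=0,\qquad \zeta_i''+\nu_i^2\zeta_i=0,\qquad |\zeta_i|^2-1=0 &&(0\le i\le p),\\
&\nu_0\im\zeta_i-\xi_i\im\zeta_0=0 &&(1\le i\le p),\\
&\hat f(\nu_0,\dots,\nu_p)=0 .
\end{aligned}
\end{equation}
If $\nu_0>0$, the second line makes $\im\zeta_i$ vanish at consecutive zeros of $\im\zeta_0$, which forces $\nu_i/\nu_0$ to be an integer. Conversely, let $n\in\N^p$ be a zero of $f$ and put $n_0:=1$. Then every $\delta>0$ gives a solution
\begin{equation}\label{eq:sol}
\nu_i=\delta n_i,\qquad \zeta_i=e^{\ii n_i\delta\tau},\qquad \xi_i=\delta\,\frac{\sin(n_i\delta\tau)}{\sin(\delta\tau)},
\end{equation}
where the last quotient is a trigonometric polynomial in $\delta\tau$.

Collect the quantities $\nu_i$, $2+\re\zeta_i$, $2+\im\zeta_i$ and $2+\xi_i$ in a vector $y\in\Real^{4p+3}$. The left side of each real equation in \eqref{eq:sys} is a polynomial in $y$, plus at most one term $y_j'$ or $y_j''$. We make the system quadratic by representing each monomial $y^\gamma$ as a squared modulus. Let $\ee_j$ be the unit multi-indices, and set
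\[
L:=2d+4,\qquad \Gamma:=\{\gamma\in\N^{4p+3}:|\gamma|\le L+1\},\qquad B_0:=1+\sum_{\gamma\in\Gamma}3^{|\gamma|}.
\]

\begin{definition}[Residual]\label{def:res}
For smooth complex functions $z=(z_\gamma)_{\gamma\in\Gamma\cup\{*\}}$, the residual $R$ is the vector with the following entries:
\begin{itemize}
\item[(R1)] the left sides of \eqref{eq:sys}, with each monomial $y^\gamma$, including $y^0=1$, replaced by $|z_\gamma|^2$;
\item[(R2)] $z_{\gamma+\ee_j}z_0-z_\gamma z_{\ee_j}$, for $|\gamma|\le L$ and all $j$;
\item[(R3)] $(|z_0|^2)'$;
\item[(R4)] $|z_*|^2+\sum_{\gamma\in\Gamma}|z_\gamma|^2-B_0|z_0|^2$.
\end{itemize}
We write $z_+$ and $z_-$ for the components attached to the monomials $\nu_0^L\nu_1$ and $\nu_0^L\nu_2$.
\end{definition}

Each entry of $R$ is homogeneous of degree two in $z$. On the solution \eqref{eq:sol}, the ratio $|z_+|^4/|z_-|^4$ is $n_1^2/n_2^2>a$. The next Lemma extends this inequality to arbitrary $z$, with no loss in the constant $a$.

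\begin{lemma}\label{lem:robust}
There is a constant $C_0$ such that, if $\eta>0$ and $|R(\tau)|\le\eta(1+\tau)$ for all $\tau\ge0$, then
\[
a|z_-(0)|^4\le|z_+(0)|^4+C_0\eta^2 .
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:robust}.
\end{proof}

\subsection{Reduction to One Scalar Function}
We now place the components of $z$ on different carrier frequencies of one real function $w$. Put $\omega_\gamma:=1+\sum_j\gamma_j(L+2)^{j-1}$ for $\gamma\in\Gamma$, and let $\omega_*$ be an integer larger than all of these. The frequencies are distinct, and
\begin{equation}\label{eq:carrier}
\omega_{\gamma+\ee_j}+\omega_0=\omega_\gamma+\omega_{\ee_j}.
\end{equation}
By Hermite interpolation, choose $h_\gamma\in\Rat[x]$ such that $h_\gamma-1$ vanishes to order $2L+3$ at $\omega_\gamma$, and $h_\gamma$ vanishes to that order at all the other points $\pm\omega_{\gamma'}$. Its degree can be bounded in terms of $p$ and $d$ alone. For a positive integer $\Lambda$, define
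\begin{equation}\label{eq:PY}
z_\gamma:=h_\gamma(-\ii\partial_\tau)w,\qquad
P[w]:=\Lambda\big(|R|^2+|R'|^2\big)+|z_+|^4,\qquad Y[w]:=|z_-|^2 .
\end{equation}

\begin{theorem}\label{thm:line}
There is an integer $k$ with the following property. For every upper semicomputable $a>0$ there are even forms $P$ and $Y$, of degrees $4$ and $2$ and order at most $k$, such that $P$ is a sum of squares of quadratic forms and:
\begin{itemize}
\item[(i)] $\int_\Real P[w]\,d\tau\ge a\int_\Real Y[w]^2d\tau$ for all $w\in C^k(\Real)$ with $\D^kw\in L_4(\Real)$. The same holds for periodic $w\in C^k(\Real)$, with both integrals taken over a period.
\item[(ii)] For every $\kappa>a$ and all sufficiently large $\ell$, there is $w\in C_c^\infty(0,\ell)$ with
\[
\frac1\ell\int_0^\ell\big(P[w]-2Y[w]\big)d\tau<-\frac1\kappa,\qquad
\int_0^\ell\big(P[w]-\kappa Y[w]^2\big)d\tau<0 .
\]
\end{itemize}
\end{theorem}

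\begin{proof}
Take $P$ and $Y$ from \eqref{eq:PY}. Their order is bounded in terms of $p$ and $d$, which do not depend on $a$. Separating real and imaginary parts shows that $P$ is a sum of squares. Replacing $w(\tau)$ by $w(-\tau)$ replaces $z_\gamma(\tau)$ by $\overline{z_\gamma(-\tau)}$, and so reflects $|R|$, $|R'|$ and $|z_\pm|$. Hence both forms are even.

(i) Let $w\in C_c^\infty(\Real)$ and define the maximal function
\[
\eta(\tau):=\sup_{t>0}\frac1t\int_\tau^{\tau+t}\big(|R|+|R'|\big).
\]
Then $|R(\tau)|\le\eta(\tau)$ by continuity, so $|R(\tau+t)|\le\eta(\tau)(1+t)$ for $t\ge0$. Applying Lem.~\ref{lem:robust} to translates of $z$ gives $aY[w]^2\le|z_+|^4+C_0\eta^2$ everywhere. The Hardy--Littlewood maximal theorem \cite{stein} gives $\int\eta^2\le C\int(|R|^2+|R'|^2)$ with an absolute constant $C$. The inequality therefore holds once $\Lambda\ge CC_0$, and it extends by density to all $w$ with $\D^kw\in L_4$. For periodic $w$, apply it to a cutoff of $w$ over $n$ periods, divide by $n$, and let $n\to\infty$.

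(ii) Choose a zero $n\in\N^p$ of $f$ with $n_1^2<\kappa n_2^2$, and let $y$ be given by \eqref{eq:sol}. For small $\delta$, all entries of $y$ lie in $[0,3]$ and the nonconstant ones lie in $[1,3]$. The envelopes
\[
A_\gamma:=(y^\gamma)^{1/2},\qquad A_*:=\Big(B_0-\sum_{\gamma\in\Gamma}y^\gamma\Big)^{1/2}
\]
are then smooth, and their $j$th derivatives are $O(\delta^j)$ uniformly in $\tau$. By \eqref{eq:carrier}, the functions $A_\gamma e^{\ii\omega_\gamma\tau}$ have zero residual. Let $w_\delta:=2\sum_{\gamma\in\Gamma\cup\{*\}}A_\gamma\cos(\omega_\gamma\tau)$. The identity
\[
h(-\ii\partial_\tau)\big(Ae^{\ii\omega\tau}\big)=e^{\ii\omega\tau}\sum_j\frac{h^{(j)}(\omega)}{j!}(-\ii\partial_\tau)^jA
\]
shows that $h_\gamma(-\ii\partial_\tau)w_\delta-A_\gamma e^{\ii\omega_\gamma\tau}$ and each of its derivatives are $O(\delta^{2L+3})$. Thus, uniformly in $\tau$,
\[
P[w_\delta]=\delta^{2L+2}\big(n_1^2+O(\delta)\big),\qquad Y[w_\delta]=\delta^{L+1}\big(n_2+O(\delta)\big).
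\]
After multiplying $w_\delta$ by $(n_2n_1^{-2}\delta^{-L-1})^{1/2}$, we have $P-2Y=-n_2^2/n_1^2+O(\delta)$. Fix $\delta$ so small that the supremum of this function is less than $-1/\kappa$. Cutting off within distance one of the ends of $(0,\ell)$ changes the integral over $(0,\ell)$ by an amount bounded independently of $\ell$. This gives the first inequality. The second follows from $\kappa Y^2\ge2Y-1/\kappa$.
\end{proof}

Four is the lowest degree at which such behaviour can occur for forms on the line. In degree two, the Fourier transform reduces the inequality to the sign of a univariate polynomial. In odd degree, a nonnegative integral must vanish identically.

\section{Positivity of Distributed Polynomials}\label{sec:dp}
We next move Thm.~\ref{thm:line} to the bounded domain $\Omega$. The following change of variables preserves the integral of every quartic form.

\begin{lemma}\label{lem:change}
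Let $\mu$ and $g$ be smooth on an open interval $I$, with $\mu$ nowhere zero. Define
\begin{equation}\label{eq:G}
\Lop_\mu g:=\mu g'+\tfrac14\mu'g,\qquad G:=(g,\Lop_\mu g,\dots,\Lop_\mu^kg).
\end{equation}
Let $\tau(s)$ be a primitive of $1/\mu$, and define $w$ on $\tau(I)$ by $w(\tau(s)):=|\mu(s)|^{1/4}g(s)$. Then $\D^kw=|\mu|^{1/4}G$, and $Q(G)\,|ds|=Q[w]\,|d\tau|$ for every quartic form $Q$ of order at most $k$.
\end{lemma}
\begin{proof}
We have $\partial_\tau=\mu\partial_s$ and $\mu\partial_s(|\mu|^{1/4}g)=|\mu|^{1/4}\Lop_\mu g$. Iterate this identity and use $|ds|=|\mu|\,|d\tau|$.
\end{proof}

For $\mu=s(1-s)$, the map $\tau$ sends $(0,1)$ onto $\Real$. If $g$ is smooth on $\Omega$, then $G$ is bounded, so $\D^kw\in L_4$ by Lem.~\ref{lem:change}. Thm.~\ref{thm:line}(i) then gives
\begin{equation}\label{eq:logistic}
\int_\Omega P(G)\,ds\ge a\int_\Omega Y(G)^2ds\qquad\text{for }\mu=s(1-s)\text{ and all }g\in C^\infty[\Omega].
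\end{equation}

We recall the objects of \cite[Defs.~5 and 9]{source} in a form suited to our use.

\begin{definition}\label{def:dp}
A distributed polynomial in $v\in L_2[\Omega]$ is a constant plus a finite sum of terms
\begin{equation}\label{eq:dp}
\int_{0\le\theta_1\le\dots\le\theta_q\le1}K(\theta_1,\dots,\theta_q)\,v(\theta_1)\cdots v(\theta_q)\,d\theta
\end{equation}
with polynomial kernels $K$. The cone $\Sigma$ of distributed SOS polynomials consists of the functionals $\int_\Omega\sigma(\mathcal{R}_1v,\dots,\mathcal{R}_nv)\,ds$. Here $\sigma$ is an SOS polynomial vanishing at the origin, and each $\mathcal{R}_j$ is an integral operator whose kernel is polynomial on each of $\{\theta<s\}$ and $\{\theta>s\}$.
\end{definition}

In \cite{source} there is one kernel for each ordering of the $\theta_j$. Relabelling the variables merges them into the single kernel in \eqref{eq:dp}, which is unique by polarization. Elements of $\Sigma$ and products of distributed polynomials are again distributed polynomials. Their kernels are obtained by multiplying and integrating polynomials \cite[Lems.~3 and 7]{source}.

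\begin{theorem}\label{thm:dp}
For every upper semicomputable $a>0$ there are $p_0,p_1\in\Sigma$, each of the form \eqref{eq:dp} with $q=4$ and a rational kernel, such that $p_0-\kappa p_1$ is nonnegative on $L_2[\Omega]$ if and only if $\kappa\le a$.
\end{theorem}
\begin{proof}
Let $\mu=s(1-s)$ and $g(s):=\int_0^s(s-\theta)^kv(\theta)\,d\theta$. Each entry of $G$ is a Volterra integral of $v$ with a rational polynomial kernel. Hence $p_0(v):=\int_\Omega P(G)\,ds$ and $p_1(v):=\int_\Omega Y(G)^2ds$ have the stated form. If $\kappa\le a$, nonnegativity follows from \eqref{eq:logistic} for smooth $v$, and by continuity for all $v$. If $\kappa>a$, the function $w$ of Thm.~\ref{thm:line}(ii) corresponds under Lem.~\ref{lem:change} to some $g\in C_c^\infty(0,1)$. Then $v:=g^{(k+1)}/k!$ gives a negative value.
\end{proof}

As a consequence, Artin's solution of Hilbert's 17th problem has no distributed counterpart, even if $\Sigma$ is enlarged. Let $\hat\Sigma$ be the set of finite sums of finite products whose factors are elements of $\Sigma$ or squares of distributed polynomials.

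\begin{corollary}\label{cor:h17}
The set of nonnegative quartic distributed polynomials with rational kernel is not r.e. In particular, their nonnegativity is undecidable. Moreover, one of them, $p_*$, satisfies no identity $\sigma_1p_*=\sigma_2$ with $\sigma_1,\sigma_2\in\hat\Sigma$ and $\sigma_1\ne0$.
\end{corollary}
\begin{proof}
Take $a$ not computable in Thm.~\ref{thm:dp}. The first claim follows from (F1). For the second, bound all degrees and the numbers of terms, factors and operators in $\sigma_1$ and $\sigma_2$. For rational $\kappa$, comparing kernels makes the existence of an identity $\sigma_1(p_0-\kappa p_1)=\sigma_2$ with $\sigma_1\neq0$ decidable by (F3). Raising the bounds shows that the set of rational $\kappa$ admitting an identity is r.e. A nonzero $\sigma_1\in\hat\Sigma$ is positive on a dense set, so an identity implies $\kappa\le a$. By (F1), some rational $\kappa<a$ admits none.
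\end{proof}

Because $p_0-\kappa p_1$ is homogeneous, the same undecidability holds for nonnegativity on any ball about the origin.

\section{Gradient PDEs and Their Equilibria}\label{sec:grad}
A hard Lyapunov inequality does not by itself make stability hard, since another LF might succeed. We therefore use gradient flows, for which a violated inequality can be turned into a solution that does not decay.

\begin{definition}[Gradient PDE]\label{def:grad}
Let $m\ge2$, and let $W(s,x_0,\dots,x_{m-1})$ be a polynomial that is homogeneous of degree $q\ge4$ in $x$. Assume that $W$ is either an even form or divisible by $s^m(1-s)^m$. With $W_j:=\partial W/\partial x_j$, the associated gradient PDE is
\begin{equation}\label{eq:pde}
u_t=-(-\partial_s^2)^mu-\sum_{j=0}^{m-1}(-\partial_s)^jW_j(s,\D^{m-1}u),\qquad u(t)\in X^{2m}.
\end{equation}
We write it as $u_t=-\A u-\Ncal(u)$, and we set
\[
F(u):=\int_\Omega W(s,\D^{m-1}u)\,ds,\qquad E(u):=\tfrac12\|u^{(m)}\|^2+F(u).
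\]
\end{definition}

The nonlinearity $\Ncal$ has degree $q-1$ and order at most $2m-2$. Thus \eqref{eq:pde} is a scalar, semilinear, parabolic PDE in the class of \cite{source}, and its linearization decays at rate $\pi^{2m}$.

\begin{definition}[Stability radius]\label{def:radius}
The stability radius $r^*$ is the supremum of all $r\ge0$ for which there are $M,\lambda>0$ such that every solution with $u(0)=u_0\in X^{2m}$ and $\|u_0\|<r$ exists for all $t\ge0$ and satisfies $\|u(t)\|\le Me^{-\lambda t}\|u_0\|$.
\end{definition}

\begin{lemma}\label{lem:flow}
For each $u_0\in X^{2m}$, the PDE \eqref{eq:pde} has a unique maximal solution $u\in C([0,T);X^{2m-1})\cap C^1((0,T);X^{2m})$, and
\begin{equation}\label{eq:energy}
\tfrac12\tfrac{d}{dt}\|u\|^2=-\|u^{(m)}\|^2-qF(u).
\end{equation}
\begin{itemize}
\item[(a)] Let $0<r\le\infty$ and $0\le\beta<1$. Suppose that $qF(u)\ge-\beta\|u^{(m)}\|^2$ for all $u\in X^m$ with $\|u\|<r$. If $\|u_0\|<r$, then $T=\infty$ and $\|u(t)\|\le e^{-(1-\beta)\pi^{2m}t}\|u_0\|$.
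\item[(b)] If $E(u_0)<0$, then $\|u(t)\|$ is strictly increasing on $[0,T)$, and so $r^*\le\|u_0\|$.
\end{itemize}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:flow}.
\end{proof}

The upper bound in (b) is too crude to identify a positive radius. For that we use equilibria of short period.

\begin{lemma}\label{lem:equil}
Let $W$ be an even form and $J$ a positive integer. If $u\in X^m$ is $2/J$-periodic and $F(u)<0$, then \eqref{eq:pde} has a smooth equilibrium $u_*\ne0$ with
\[
\|u_*\|^{q-2}\le(\pi J)^{-m(q-2)}\,\frac{\|u^{(m)}\|^q}{-qF(u)} .
\]
\end{lemma}
\begin{proof}
Let $V$ be the subspace of $2/J$-periodic functions in $X^m$, with norm $\|\psi^{(m)}\|$. Since $H^m$ embeds compactly in $C^{m-1}$, the function $-F$ attains its maximum $\chi$ on the unit ball of $V$, at some $\hat u$. By homogeneity, $\chi\ge-F(u)/\|u^{(m)}\|^q>0$ and $\|\hat u^{(m)}\|=1$. The Lagrange multiplier rule and Euler's identity give $-dF(\hat u)\psi=q\chi\langle\hat u^{(m)},\psi^{(m)}\rangle$ for all $\psi\in V$. Hence $u_*:=(q\chi)^{-1/(q-2)}\hat u$ is a critical point of $E$ on $V$.

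Because $W$ is even, the distribution $\A u_*+\Ncal(u_*)$ is odd and $2/J$-periodic. It annihilates $V$, so it is zero. If $u_*\in X^j$ with $j\ge m$, then each $W_i[u_*]$ lies in the algebra $H^{j-m+1}$. So $\Ncal(u_*)\in H^{j-2m+2}$ and $u_*\in X^{j+2}$. Thus $u_*$ is smooth. Finally, all frequencies in $V$ are at least $\pi J$, so $\|u_*\|\le(\pi J)^{-m}(q\chi)^{-1/(q-2)}$.
\end{proof}

\section{The Stability Radius of Polynomial PDEs}\label{sec:radius}
We now combine the preceding sections. Both inequalities \eqref{eq:interp}, the first rescaled to period $2/J$, are equalities on $\sin(\pi Js)$. The lower bound of Lem.~\ref{lem:flow}(a) and the upper bound of Lem.~\ref{lem:equil} can therefore meet if $F$ is most negative near such sinusoids. To arrange this, we hide the function $w$ of Thm.~\ref{thm:line} in a very small perturbation of a sinusoid, and recover it with a form that vanishes on sinusoids.

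Let $k$ be as in Thm.~\ref{thm:line}, and fix the absolute constants
\begin{equation}\label{eq:const}
N:=2k+1,\qquad c:=2N+5,\qquad m:=2c .
\end{equation}
Define
\[
S_j:=(u^{(j)})^2-u^{(j-1)}u^{(j+1)},\qquad
H:=-\det\begin{bmatrix}u&u'&u''\\ u'&u''&u'''\\ u''&u'''&u^{(4)}\end{bmatrix}.
\]
For $u=\sin\rho s$ we have $S_j=\rho^{2j}$ and $H=0$. Let $G$ be given by \eqref{eq:G} with
\begin{equation}\label{eq:mug}
\mu:=S_3/S_4,\qquad g:=S_3S_4^NH .
\end{equation}

\begin{lemma}\label{lem:lower}
Let $P$ and $Y$ be the forms of Thm.~\ref{thm:line} for the constant $a$. With the choice \eqref{eq:mug}, $P(G)$ and $Y(G)$ are even forms in $u$, of degrees $4c$ and $2c$ and of order less than $m$. For all $u\in X^m$,
\[
\int_\Omega P(G)\,ds\ge a\int_\Omega Y(G)^2ds .
\]
\end{lemma}
\begin{proof}
For $n\ge2$, the operator $\Lop_\mu$ maps multiples of $S_3S_4^n$ to multiples of $S_3S_4^{n-2}$. It preserves degree and lowers weight by one. Hence, for $j\le k$, $\Lop_\mu^jg$ is a form of degree $c$ that is divisible by $S_3S_4$. Its order is at most $j+5<m$, and its weight has the parity of $j$. Since $P$ and $Y$ are even, the first claim follows.

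For the inequality we may take $u$ smooth and, by evenness, integrate over a full period. If $S_3S_4$ has no zero, the function $w$ of Lem.~\ref{lem:change} is periodic and Thm.~\ref{thm:line}(i) applies. Otherwise, let $I$ be a component of $\{S_3S_4\ne0\}$. Since $G$ is divisible by $S_3S_4$, the vector $\D^kw=|S_3/S_4|^{1/4}G$ tends to zero at both ends of $I$. The extension of $w$ by zero is therefore in $C^k(\Real)$, and $\D^kw\in L_4$ by Lem.~\ref{lem:change}. So Thm.~\ref{thm:line}(i) gives the inequality on $I$. Sum over the components in one period, and note that $G=0$ elsewhere.
\end{proof}

The following Lemma shows that any test function can be hidden in this way.

\begin{lemma}\label{lem:test}
Let $\ell/\pi^2$ be a positive integer, and extend $w\in C_c^\infty(0,\ell)$ to an odd, $2\ell$-periodic function. Let $J\to\infty$ through multiples of $\ell/\pi^2$, and put $\rho:=\pi J$. There are smooth, odd, $2/J$-periodic functions $u_J$ for which, uniformly in $s$,
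\[
\|u_J^{(m)}\|^2=\rho^{2m}\big(\tfrac12+o(1)\big),\quad
S_1=\rho^2(1+o(1)),\quad S_1'=o(1),\quad
G=\rho^c\big((\D^kw)(\rho^2s)+o(1)\big).
\]
\end{lemma}
\begin{proof}
See Appendix~\ref{app:test}.
\end{proof}

Since $\rho^2$ is an integer multiple of $\ell$, every even form $Q$ satisfies $\int_\Omega Q[w](\rho^2s)\,ds=\ell^{-1}\int_0^\ell Q[w]\,d\tau$. Now suppose that $W$ is an even form of degree $q=2m$, and that $F(u_J)=-\rho^{2m}(b+o(1))$ for some $b>0$. The powers of $\rho$ in Lem.~\ref{lem:equil} then cancel, and we obtain nonzero equilibria with
\begin{equation}\label{eq:small}
\|u_*\|^{2m-2}\le\frac{1+o(1)}{2^{m+1}m\,b}.
\end{equation}
This leads to the main result.

\begin{theorem}\label{thm:radius}
Let $m$ be the constant in \eqref{eq:const}. For every upper semicomputable $\alpha>0$ there is a PDE \eqref{eq:pde}, of order $2m$ and with constant rational coefficients, whose stability radius is $\alpha$. More precisely:
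\begin{itemize}
\item[(i)] If $\|u_0\|<r<\alpha$, the solution exists for all $t\ge0$ and
\[
\|u(t)\|\le e^{-\lambda_rt}\|u_0\|,\qquad \lambda_r:=\pi^{2m}\big(1-(r/\alpha)^{2m-2}\big).
\]
\item[(ii)] The infimum of the $L_2$ norms of the nonzero equilibria is $\alpha$.
\end{itemize}
\end{theorem}

\begin{proof}
The number $a:=2^{m+1}m\,\alpha^{2m-2}$ is upper semicomputable. Let $P$ and $Y$ be the corresponding forms from Thm.~\ref{thm:line}. There is no circularity here, because $k$ and $m$ do not depend on $a$.

As $c$ is odd, the quotient $(x^{2c}-1-2c(x-1))/(x^c-1)^2$ extends continuously to $\Real$, and it has finite limits at $\pm\infty$. Choose a positive integer $C_1$ such that $aC_1$ bounds it from above. With $G$ defined by \eqref{eq:mug}, let
\begin{equation}\label{eq:W}
W:=P(G)-2\,Y(G)\,S_1^c+C_1\big((S_1^c)'\big)^2 .
\end{equation}
By Lem.~\ref{lem:lower}, this is an even form of degree $q=4c=2m$ and of order less than $m$.

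Let $u\in X^m$ be nonzero. Integration by parts gives $\bar S:=\int_\Omega S_1\,ds=2\|u'\|^2>0$. Apply the bound defining $C_1$ to $x=S_1/\bar S$ and integrate. The linear term drops out, leaving
\[
\int_\Omega S_1^{2c}\,ds-\bar S^{2c}\le aC_1\|S_1^c-\bar S^c\|^2\le aC_1\|(S_1^c)'\|^2 .
\]
The last step holds because $S_1^c-\bar S^c$ vanishes somewhere in $\Omega$. Using Lem.~\ref{lem:lower} and $aY^2-2YS_1^c\ge-S_1^{2c}/a$, we find
\[
F(u)\ge-\frac1a\int_\Omega S_1^{2c}\,ds+C_1\|(S_1^c)'\|^2\ge-\frac{\bar S^{\,m}}{a}=-\frac{2^m}{a}\|u'\|^{2m}.
\]
By \eqref{eq:interp} and the choice of $a$,
\begin{equation}\label{eq:nehari}
qF(u)\ge-\big(\|u\|/\alpha\big)^{2m-2}\|u^{(m)}\|^2 .
\end{equation}
Lem.~\ref{lem:flow}(a) now gives (i). In particular, every nonzero equilibrium has norm at least $\alpha$.

Next, let $\kappa>a$. Take $w$ from Thm.~\ref{thm:line}(ii) with $\ell/\pi^2$ an integer, and take $u_J$ from Lem.~\ref{lem:test}. The last term of \eqref{eq:W} is $o(\rho^{2m})$ on $u_J$. Hence
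\[
F(u_J)=-\rho^{2m}(b+o(1)),\qquad b:=-\frac1\ell\int_0^\ell\big(P[w]-2Y[w]\big)d\tau>\frac1\kappa .
\]
For large $J$, \eqref{eq:small} gives a nonzero equilibrium with $\|u_*\|^{2m-2}\le(\kappa/a)\,\alpha^{2m-2}$. Letting $\kappa$ decrease to $a$ proves (ii). Together, (i) and (ii) give $r^*=\alpha$.
\end{proof}

The class of radii in Thm.~\ref{thm:radius} cannot be enlarged if the energy is to remain an optimal LF. Indeed, let $r_E$ be the infimum of $\|u\|$ over the $u\in X^{2m}$ at which the right side of \eqref{eq:energy} is positive. Rational polynomials satisfying the BCs are dense in $X^{2m}$, so for rational data a finite $r_E$ is upper semicomputable. In Thm.~\ref{thm:radius} we have $r_E=r^*$, by \eqref{eq:nehari} and because the right side of \eqref{eq:energy} is positive at $xu_*$ for every $x>1$.

The same tools settle the qualitative question of whether any ball is stable.

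\begin{theorem}\label{thm:local}
For every upper semicomputable $\alpha>0$, each of the following classes contains a family of PDEs \eqref{eq:pde} with $W=W^0-\kappa W^1$, where $W^0$ and $W^1$ have rational coefficients and the order does not depend on $\alpha$:
\begin{itemize}
\item[(a)] PDEs with constant coefficients;
\item[(b)] PDEs with a cubic nonlinearity whose coefficients are polynomials in $s$.
\end{itemize}
For $\kappa\le\alpha$, all solutions are global and $\|u(t)\|\le e^{-\pi^{2m}t}\|u_0\|$, so $r^*=\infty$. For $\kappa>\alpha$ we have $r^*=0$, and in case (a) there are nonzero equilibria of arbitrarily small norm. In particular, local exponential stability in $L_2$ is undecidable in each class.
\end{theorem}

\begin{proof}
Take $a:=\alpha$ in Thm.~\ref{thm:line} and $W:=P(G)-\kappa Y(G)^2$, with $G$ specified below. The last claim follows from the others and (F1).

(a) Use \eqref{eq:const} and \eqref{eq:mug}. If $\kappa\le\alpha$, then $F\ge0$ by Lem.~\ref{lem:lower}, and Lem.~\ref{lem:flow}(a) applies with $\beta=0$. If $\kappa>\alpha$, then Thm.~\ref{thm:line}(ii) and Lem.~\ref{lem:test} give \eqref{eq:small} with $b=-\ell^{-1}\int_0^\ell(P[w]-\kappa Y[w]^2)\,d\tau>0$. Multiplying $w$ by a constant makes $b$ arbitrarily large.

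(b) Here we take instead $m:=4k+4$, $\mu:=s(1-s)$ and $g:=\mu^{k+1}u^{(3k+3)}$. The entries of $G$ are linear in $u$, have order at most $m-1$, and are divisible by $\mu^{k+1}$. So $W$ satisfies Def.~\ref{def:grad} with $q=4$. If $\kappa\le\alpha$, then $F\ge0$ by \eqref{eq:logistic} and density, and Lem.~\ref{lem:flow}(a) applies again.

Let $\kappa>\alpha$, and take $w\in C_c^\infty(\Real)$ with $I(w):=\int_\Real(P[w]-\kappa Y[w]^2)\,d\tau<0$. The equation
\[
x^{k+1}\varphi^{(3k+3)}(x)=x^{-1/4}w(\log x)
\]
has a solution $\varphi\in C_c^\infty(0,\infty)$ provided $w$ meets $3k+3$ homogeneous linear moment conditions. Some nonzero combination of $3k+4$ disjointly supported translates of $w$ meets them, and it still has $I<0$. Replace $w$ by a large multiple of this combination, so that
\[
E_0:=\tfrac12\int_0^\infty(\varphi^{(m)})^2dx+I(w)<0 .
\]
For small $h>0$, let $u_h(s):=\varphi(s/h)$. In the variable $x=s/h$, the operator $\Lop_\mu$ becomes $\Lop_{x(1-hx)}$, and $h^{2k+2}g=(x(1-hx))^{k+1}\varphi^{(3k+3)}(x)$. Lem.~\ref{lem:change} with $\mu(x)=x$ therefore gives $h^{2m-1}E(u_h)\to E_0$ as $h\to0$. Since $\|u_h\|\to0$, Lem.~\ref{lem:flow}(b) gives $r^*=0$.
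\end{proof}

In case (b) the unstable solutions may cease to exist in finite time, which Def.~\ref{def:radius} counts as instability. Case (a) and Thm.~\ref{thm:radius} use equilibria, and so do not depend on that convention.

\section{Example: The Halting Radius}\label{sec:ex}
Let $\mathcal{H}\subset\{1,2,\dots\}$ be the set of indices of the Turing machines that halt, and let
\[
\alpha:=1-\sum_{j\in\mathcal{H}}4^{-j}\ \ge\ \tfrac23 .
\]
Listing $\mathcal{H}$ approximates $\alpha$ from above. On the other hand, $\alpha$ is not computable, since accurate approximations to it would decide membership in $\mathcal{H}$. We apply Thms.~\ref{thm:radius} and~\ref{thm:local} with this $\alpha$, and compare the resulting PDEs with all possible stability tests.

\begin{definition}[Sound test]
A test is an algorithm that receives a polynomial PDE with rational data and a rational $r>0$. It may accept, reject, or run forever. It is sound if it never accepts when the PDE has a nonzero equilibrium of norm less than $r$.
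\end{definition}

The distributed SOS program of \cite[Thm.~1]{source} defines a sound test. One runs through all degrees, and accepts when some feasible point with decay rate $\lambda>0$ certifies a ball of radius at least $r$. Each degree is decided by (F3). The same holds for any sound extension whose levels are semialgebraic feasibility problems with computable rational data, whatever LFs, multipliers or cones it uses.

\begin{corollary}\label{cor:tests}
With $\alpha$ as above, fix the PDE of Thm.~\ref{thm:radius} and the family of Thm.~\ref{thm:local}(a). For every sound test there are $r_0<\alpha$ and $\kappa_0<\alpha$ such that:
\begin{itemize}
\item[(i)] for the fixed PDE, whose stability radius is $\alpha$, the test accepts no $r>r_0$;
\item[(ii)] for every rational $\kappa\in(\kappa_0,\alpha)$, the test accepts no radius at all, although the corresponding PDE is globally exponentially stable.
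\end{itemize}
\end{corollary}
\begin{proof}
The radii accepted for the fixed PDE form an r.e.\ set. So do the rational $\kappa$ for which some radius is accepted. By soundness, Thm.~\ref{thm:radius}(ii) and Thm.~\ref{thm:local}(a), both sets lie in $(-\infty,\alpha]$. Now apply (F1).
\end{proof}

In both cases the quadratic functional $\|u\|^2$ is a valid LF on every ball smaller than the stability radius. What no algorithm can always do is verify the sign of its derivative.

\section{Conclusion}
We have shown that distributed SOS programming cannot be complete for all 1D polynomial PDEs, and that no modification of it can be. Three results support this conclusion:
\begin{itemize}
\item Positivity: nonnegativity of quartic distributed polynomials is undecidable, and SOS multipliers do not always certify it.
\item Stability radii: every positive upper semicomputable number is the $L_2$ stability radius of a scalar parabolic PDE with constant rational coefficients.
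\item Local stability: it is undecidable whether the radius is zero or infinite, even for cubic nonlinearities with polynomial coefficients.
\end{itemize}
The PDEs have very high order and specially chosen coefficients. The arguments therefore say nothing about second-order equations, quadratic nonlinearities or generic coefficients. The choice of norm also matters, since every PDE \eqref{eq:pde} is locally exponentially stable in $X^{2m-1}$ by linearization \cite[Thm.~5.1.1]{henry}. A completeness theorem must restrict the equations or change the ball. We leave open the least order at which an uncomputable $L_2$ radius can occur.

\appendices
\section{Proofs}

\subsection{Proof of Lemma~\ref{lem:robust}}\label{app:robust}
\begin{proof}
Constants $C$, and those implied by $O(\cdot)$, depend only on $a$, $f$, $p$ and $d$. They do not depend on a small constant $\epsilon\in(0,1)$, which is fixed in Step 4.

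\emph{Step 1: normalization.} By (R4), $|z_\gamma(0)|^2\le B_0|z_0(0)|^2+\eta$ for all $\gamma$. This proves the claim if $|z_0(0)|^2\le\eta$. Otherwise, by homogeneity, we may assume $|z_0(0)|=1$ and $\eta\le1$. Then all $z_\gamma(0)$ are bounded.

Put $y_j(\tau):=|z_{\ee_j}(\tau)|^2$, and define $\nu_i,\zeta_i,\xi_i$ from $y$. Write $\bar\nu_i:=\nu_i(0)\ge0$ and $\delta:=\bar\nu_0\le C$. Induction on $|\gamma|$ in (R2) gives
\begin{equation}\label{eq:zpm}
|z_+(0)|=(\delta^L\bar\nu_1)^{1/2}+O(\eta),\qquad |z_-(0)|=(\delta^L\bar\nu_2)^{1/2}+O(\eta).
\end{equation}
If $\eta\ge\epsilon\delta^L$, then $|z_-(0)|^4\le C\epsilon^{-2}\eta^2$ and we are done. From now on assume $\eta<\epsilon\delta^L$. Then $\delta>0$, and $\eta/\delta^6\le C$ because $L\ge6$.

\emph{Step 2: the system holds approximately.} Let $T:=\pi/\delta$, and work on $[0,2T]$, where $|R|\le C\eta/\delta$. By (R3), $|z_0|^2=1+O(\eta/\delta^2)$. By (R4), all $z_\gamma$ are bounded. By (R2) and induction, $|z_\gamma|^2=y^\gamma+O(\eta/\delta^2)$. The differentiated terms in (R1) are exactly derivatives of the $y_j$. Hence every equation in \eqref{eq:sys} holds with error $O(\eta/\delta^2)$. In particular,
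\[
\nu_i=\bar\nu_i+O(\eta/\delta^3),\qquad \zeta_i''+\bar\nu_i^2\zeta_i=O(\eta/\delta^3).
\]
If $\zeta''+\nu^2\zeta=\phi$ with $\nu$ constant, variation of constants gives
\[
\zeta(\tau+t)+\zeta(\tau-t)-2\cos(\nu t)\zeta(\tau)=\int_{-t}^t\frac{\sin\big(\nu(t-|\theta|)\big)}{\nu}\,\phi(\tau+\theta)\,d\theta ,
\]
with the limiting kernel when $\nu=0$. The right side has modulus at most $t^2\sup|\phi|$. Taking $t=T/2$, we obtain for $\tau\in[0,T]$
\begin{equation}\label{eq:three}
\zeta_i(\tau)+\zeta_i(\tau+T)=2\cos(\bar\nu_iT/2)\,\zeta_i(\tau+T/2)+O(\eta/\delta^5).
\end{equation}

\emph{Step 3: the frequency ratios are nearly integers.} For $i=0$ the cosine in \eqref{eq:three} vanishes. Let $\tau_1$ be a zero of $\im\zeta_0$ in $[0,T]$ if there is one. Otherwise $\im\zeta_0(0)$ and $\im\zeta_0(T)$ have the same sign, and we let $\tau_1:=0$. In both cases, \eqref{eq:three} shows that $\im\zeta_0=O(\eta/\delta^5)$ at $\tau_1$ and at $\tau_1+T$.

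The second line of \eqref{eq:sys} then gives $\im\zeta_i=O(\eta/\delta^6)$ at these two points. Since $|\zeta_i|=1+O(\eta/\delta^2)$, both values of $\zeta_i$ are within $O(\eta/\delta^6)$ of $\{-1,1\}$. By \eqref{eq:three}, $|\cos(\bar\nu_iT/2)|$ is within $O(\eta/\delta^6)$ of $\{0,1\}$. Therefore $\sin^2(\pi\bar\nu_i/\delta)=O(\eta/\delta^6)$. If $n_i\in\N$ is a nearest integer to $\bar\nu_i/\delta$, it follows that
\begin{equation}\label{eq:round}
|\bar\nu_i-\delta n_i|\le C\sqrt\eta/\delta^2\le C\sqrt\epsilon\,\delta^d ,
\end{equation}
where we used $L=2d+4$.

\emph{Step 4: the integers solve the equation.} We have $\hat f(\bar\nu)=O(\eta/\delta^2)$, and $\hat f$ is Lipschitz on bounded sets. By \eqref{eq:round},
\[
\delta^d|f(n)|=|\hat f(\delta,\delta n)|\le C\sqrt\epsilon\,\delta^d .
\]
For small $\epsilon$, the integer $f(n)$ is therefore zero. So $(n_1,n_2)\in Z$, and $n_1-\sqrt a\,n_2>1$. Decreasing $\epsilon$ if necessary, \eqref{eq:round} gives $\bar\nu_1-\sqrt a\,\bar\nu_2\ge\delta/2$. By \eqref{eq:zpm},
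\[
|z_+(0)|^2-\sqrt a\,|z_-(0)|^2\ge\tfrac12\delta^{L+1}-C\big(\delta^{L/2}\eta+\eta^2\big)\ge\big(\tfrac12-C\epsilon\big)\delta^{L+1}.
\]
Fix $\epsilon$ so small that this is also nonnegative. Then $a|z_-(0)|^4\le|z_+(0)|^4$.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:flow}}\label{app:flow}
\begin{proof}
The operator $\A$ with domain $X^{2m}$ is positive and self-adjoint, and $X^{2m-1}$ is the domain of $\A^{1-1/(2m)}$. Since $H^{2m-1}\subset C^{2m-2}$, the map $\Ncal:X^{2m-1}\to L_2$ is a continuous polynomial. The standard theory of semilinear parabolic equations \cite[Thms.~3.3.3, 3.3.4 and Cor.~3.4.6]{henry} gives a unique maximal solution in $C([0,T);X^{2m-1})$. It is smooth in $t>0$ with values in $X^{2m-1}$, and it is unbounded in that space if $T<\infty$. The relation $u=-\A^{-1}(u_t+\Ncal(u))$ gives smoothness in $t>0$ with values in $X^{2m}$.

For $u\in X^{2m}$ and $\psi\in X^m$, integration by parts gives $dF(u)\psi=\langle\Ncal(u),\psi\rangle$. If $W$ is even, this follows by integrating over a full period. In the other case, the factor $s^m(1-s)^m$ removes the boundary terms. Consequently $\frac{d}{dt}E(u)=-\|u_t\|^2\le0$, and Euler's identity $dF(u)u=qF(u)$ gives \eqref{eq:energy}.

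(a) While $\|u\|<r$, \eqref{eq:energy} and \eqref{eq:interp} give $\frac12\frac{d}{dt}\|u\|^2\le-(1-\beta)\pi^{2m}\|u\|^2$. So the stated bound holds on $[0,T)$. Moreover,
\[
E(u_0)\ge E(u)\ge\big(\tfrac12-\tfrac1q\big)\|u^{(m)}\|^2 ,
\]
so $u$ stays bounded in $C^{m-1}$. The product estimate $\|\phi\psi\|_{H^j}\le C(\|\phi\|_{L_\infty}\|\psi\|_{H^j}+\|\psi\|_{L_\infty}\|\phi\|_{H^j})$ \cite[Ch.~13]{taylor} then gives $\|\Ncal(u)\|\le C\|u\|_{H^{2m-2}}$ along the solution. By variation of constants,
\[
\|u(t)\|_{X^{2m-1}}\le C\|u_0\|_{X^{2m-1}}+C\int_0^t(t-\theta)^{-1+1/(2m)}\|u(\theta)\|_{X^{2m-1}}\,d\theta .
\]
The singular Gr\"onwall inequality \cite[Lem.~7.1.1]{henry} bounds this norm on bounded time intervals. Hence $T=\infty$.

(b) The right side of \eqref{eq:energy} is at least $-qE(u)\ge-qE(u_0)>0$. So the solution either is not global or does not decay.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:test}}\label{app:test}
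\begin{proof}
The sine series of $w$ contains only frequencies of at least $\pi/\ell$. For $\rho>2\ell/\pi$, the equation $(\partial_\tau^2+\rho^{-2})^2\Phi=w$ therefore has an odd, $2\ell$-periodic solution $\Phi$, each of whose derivatives is bounded uniformly in $\rho$. Define
\[
u_J(s):=\sin\rho s+\varepsilon\,\Phi(\rho^2s),\qquad \varepsilon:=\rho^{-6N-11}.
\]
The second term has period $2\ell/\rho^2$, and $2/J$ is an integer multiple of this. So $u_J$ is odd and $2/J$-periodic.

In this proof, $o(1)$ denotes a function that tends to zero uniformly together with each of its derivatives in $\tau=\rho^2s$. Since $m=4N+10$, we have $\varepsilon\rho^m\to0$. Thus
\[
\rho^{-j}u_J^{(j)}=\sin^{(j)}(\rho s)+o(1)\qquad(0\le j\le m).
\]
This gives the formula for $\|u_J^{(m)}\|^2$, and it gives $S_j=\rho^{2j}(1+o(1))$ for $j\le4$. The form $S_1'$ has weight $3$ and vanishes on $\sin\rho s$, so $S_1'=O(\varepsilon\rho^6)$, which tends to zero.

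At $u=\sin\rho s$, the symmetric matrix defining $H$ has null vector $\mathbf{n}:=(\rho^2,0,1)^\top$, and its leading $2\times2$ minor is $-\rho^2$. Its adjugate is therefore $-\rho^2\mathbf{n}\mathbf{n}^\top$. So the derivative of $H$ in a direction $\phi$ is $\rho^2(\partial_s^2+\rho^2)^2\phi$. For $\phi=\Phi(\rho^2s)$ this equals $\rho^{10}w(\tau)$. Since $H$ has weight $6$, its terms of higher order in $\varepsilon$ are $O(\varepsilon^2\rho^{12})$, as are their $\tau$-derivatives. Hence $H=\varepsilon\rho^{10}(w+o(1))$, and
\[
g=S_3S_4^NH=\varepsilon\rho^{8N+16}(w+o(1))=\rho^c(w+o(1)).
\]
Finally, $\mu=\rho^{-2}(1+o(1))$, so $\Lop_\mu=(1+o(1))\partial_\tau+o(1)$. It follows that $\Lop_\mu^jg=\rho^c(w^{(j)}+o(1))$ for $j\le k$.
\end{proof}

\end{document}
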